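# A uniform central limit theorem for neural networks of unbounded depth and width with applications to change-point analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a sequential uniform central limit theorem for $\beta$-mixing time series, indexed by all ReLU networks whose weight matrices have a bounded product of Frobenius norms. Neither depth nor width is restricted, and no entropy condition is assumed. The only mixing and moment condition is the classical one for the central limit theorem of the series itself. The theorem also covers sigmoid networks of any width, and of any depth below a threshold on the weights that is sharp for the logistic function. It contains the theorem of Kirch and Tadjuidje Kamgaing for one hidden layer of fixed size.

**Keywords:** Uniform central limit theorem, deep neural network, absolute regularity, change-point test

**AMS Subject Classification:** 60F17, 62M10, 62M45

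## 1 Introduction

A uniform central limit theorem allows a regression function to be chosen and evaluated on the same data. For neural networks the data usually determine the architecture as well as the weights. It is therefore desirable to have a limit theorem that is uniform over architectures.

Let $\{X_t\}$ be a real time series, $\mathbb X_t=(X_t,\ldots,X_{t-p+1})$, and $\tilde x=(x,1)$ for $x\in\mathbb R^p$. Fix $M>0$ and write $|\cdot|$ for the Euclidean norm. We consider two classes of autoregression functions. The first, $\mathcal R$, consists of all

$$f(x)=\langle v,\sigma(W_L\cdots\sigma(W_1\tilde x))\rangle,\qquad L\ge0,\qquad |v|\prod_{k=1}^L\|W_k\|_{\rm Fr}\le M. \tag{1.1}$$

Here $\sigma(y)=\max(y,0)$ acts coordinatewise and $\|\cdot\|_{\rm Fr}$ is the Frobenius norm. The number and the sizes of the matrices are arbitrary.

The second class has activation function $\psi$ and neurons

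$$\mathcal U_1=\{\psi(\langle\alpha,\tilde x\rangle):|\alpha|\le M\},\qquad 
\mathcal U_{k+1}=\Big\{\psi\Big(b+\sum_ja_ju_j\Big):u_j\in\mathcal U_k,\ |b|\le M,\ \sum_j|a_j|\le\Lambda\Big\}.$$

For a maximal depth $1\le\bar L\le\infty$ let $\mathcal U=\bigcup_{k\le\bar L}\mathcal U_k$ and

$$\mathcal S=\Big\{b+\sum_j\nu_ju_j:\ u_j\in\mathcal U,\ |b|+\sum_j|\nu_j|\le M\Big\}. \tag{1.2}$$

All these sums are finite but of unrestricted length.

Kirch and Tadjuidje Kamgaing [9] obtained a uniform central limit theorem for one hidden sigmoid layer of fixed size from a result of Arcones and Yu [2]. More general theorems for $\beta$-mixing data are due to Doukhan et al. [6], under bracketing entropy, and Rio [13], under uniform entropy. Recently, Dedecker et al. [4] treated geometric strong mixing under bracketing entropy and showed how to pass to the sequential process. All these uniform central limit theorems require a convergent entropy integral, and we know of no such bound for the full classes above.

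For independent data, Neyshabur et al. [12] and Golowich et al. [8] bounded the Rademacher complexity of the networks (1.1) of depth $L$, the latter by a multiple of $\sqrt{L/n}$. Sellke [15] removed the factor $\sqrt L$ unless the matrices may be close to rank one. A similar factor appears in the recent work of Nakhleh and Nowak [11]. Even a depth-free bound of order $n^{-1/2}$ would give only stochastic boundedness. Our main contribution is asymptotic equicontinuity over all depths simultaneously.

Section 2 states the limit theorem, Section 3 applies it to change-point tests, and Section 4 contains the proofs.

## 2 Uniform Central Limit Theorem

The first assumption specifies the class $\mathcal F$ together with an exponent $\gamma$.

**C. 1.** One of the following holds.

a) $\mathcal F=\mathcal R$ and $\gamma=1$.

b) $\mathcal F=\mathcal S$, where $\psi$ is bounded and Lipschitz, and either $\bar L<\infty$ or $\Lambda\operatorname{Lip}(\psi)<1$. The exponent $\gamma\in(0,1]$ is arbitrary, and $\gamma=0$ is allowed if $\psi$ is monotone.

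For the logistic function, all depths are thus admitted when $\Lambda<4$.

**C. 2.** The series $\{X_t\}$ is strictly stationary, and its $\beta$-mixing coefficients satisfy

$$\sum_{k\ge0}\int_0^{\beta(k)}Q^2(u)\,du<\infty,$$

where $\beta(0)=1$ and $Q(u)=\inf\{y\ge0:\mathbb P((1+|X_1|)^\gamma>y)\le u\}$.

For $\gamma=0$ this means $\sum\beta(k)<\infty$, with no moment assumption. For $\gamma=1$ it is the condition of Doukhan et al. [5]. They show that at polynomial mixing rates it cannot be relaxed even in the central limit theorem for $\sum X_t$, which is a special case of a). Under geometric mixing, $\mathbb EX_1^2\log(1+|X_1|)<\infty$ suffices.

Let $P$ be the law of $\mathbb X_1$ and put

$$G_n(s,f)=\frac1{\sqrt n}\sum_{t=1}^{\lfloor ns\rfloor}(f(\mathbb X_t)-Pf),\qquad 
\Gamma(f,f')=\sum_{k\in\mathbb Z}\operatorname{Cov}(f(\mathbb X_0),f'(\mathbb X_k)).$$

**Theorem 2.1.** *Under C.1 and C.2, the series $\Gamma$ converges absolutely and*

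$$G_n\xrightarrow{w}G\qquad\text{in }l_\infty([0,1]\times\mathcal F).$$

*The limit is a tight centered Gaussian process with covariance $\min(s,s')\Gamma(f,f')$. Its paths are bounded and uniformly continuous for $|s-s'|+\|f-f'\|_{L^2(P)}$. Moreover,*

$$\sup_n\ \mathbb E\sup_{s,f}|G_n(s,f)|<\infty. \tag{2.1}$$

**Remark 2.1.** The networks of [9] belong to $\mathcal S$ with $\bar L=1$ and $M$ large. The assumptions there give $\mathbb E|X_1|^\nu<\infty$ and $\beta(k)=o(k^{-\tau/(\tau-2)})$ for some $\nu,\tau>2$. Choose $\gamma\in(0,1]$ with $\nu/\gamma>\tau$. Hölder's inequality bounds the terms in C.2 by a multiple of $\beta(k)^{1-2\gamma/\nu}$, which is summable. Hence Theorem 2.1 of [9] follows, without its entropy assumption.

**Remark 2.2.** The logistic threshold $4$ cannot be increased. Let $M\ge\Lambda>4$ and write neurons as $u=(1+y)/2$. With bias $-\sum a_j/2$, the recursion becomes $y=\tanh(\sum a_jy_j/4)$. The iterates of $y\mapsto\tanh(\Lambda y/4)$ converge to $y_*\operatorname{sign}(y)$ for some $y_*>0$. On a finite set, deep networks therefore approximate $y_*$ times the sign of any nonvanishing affine function, and inductively any circuit of threshold gates applied to these signs. Every finite set is thus shattered with a fixed margin. For $p=1$ and i.i.d. data with a continuous distribution, even the uniform law of large numbers fails. We do not decide the case $\Lambda=4$.

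## 3 Change-point tests under local alternatives

Suppose that $Z_{1-p},\ldots,Z_n$ are observed, where $Z_t=X_t$ for $t\le k^*$ and the later observations are arbitrary. We test $H_0:k^*=n$ against $H_1:k^*<n$.

Let $\hat f_n\in\mathcal F$ be any measurable estimator, with a possibly data-driven architecture. Let $\hat e_t=Z_t-\hat f_n(Z_{t-1},\ldots,Z_{t-p})$, let $\bar e_n$ be the mean of these residuals, and set

$$T_n=\frac1{\sqrt n}\max_{k\le n}\Big|\sum_{t=1}^k(\hat e_t-\bar e_n)\Big|.$$

As in [9], the alternatives may depend on $n$.

**A. 1.** For some $0<\lambda<1$ we have $k^*=\lfloor\lambda n\rfloor$, and $\sqrt n\,|\mathbb EX_1-P\hat f_n-\bar e_n|\xrightarrow{P}\infty$.

For a least-squares fit with an interior intercept, $\bar e_n=0$ and this is the detectability condition of [9].

**Theorem 3.1.** *Let C.1 and C.2 hold with $\gamma=1$.*

*a) Under $H_0$, $T_n=O_P(1)$. If also $\|\hat f_n-f_0\|_{L^2(P)}\xrightarrow{P}0$ for some fixed $f_0\in\mathcal F$, then $T_n\xrightarrow{d}\varsigma\sup_s|B(s)|$. Here $B$ is a Brownian bridge and $\varsigma^2$ is the long-run variance of $X_t-f_0(\mathbb X_{t-1})$.*

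*b) Under A.1, $T_n\xrightarrow{P}\infty$.*

Neither a rate of convergence for $\hat f_n$ nor identifiability of its weights is needed in a).

## 4 Proofs

Lemmas 4.1–4.5 settle the independent case, and Lemmas 4.6 and 4.7 carry it over to mixing data. We use symmetrization, Lévy's inequality, the contraction principle and Dudley's entropy bound in their standard forms [10, 16].

For a bounded set $A\subset\mathbb R^n$ and a standard normal vector $g$, put

$$\omega_A=\sup_{y\in A}\langle g,y\rangle,\qquad w(A)=\mathbb E\omega_A,\qquad \operatorname{rad}A=\sup_{y\in A}|y|.$$

The width $w$ is nonnegative, additive under Minkowski sums, and invariant under reflection and convex hulls. It is subadditive for unions of sets containing $0$.

If $\Phi:\mathbb R^n\to\mathbb R^n$ is $1$-Lipschitz, the Sudakov–Fernique inequality [1, Theorem 2.2.3] gives, for bounded families $(y_t,c_t)$,

$$\mathbb E\sup_t\{\langle g,\Phi(y_t)\rangle+c_t\}\le\mathbb E\sup_t\{\langle g,y_t\rangle+c_t\}. \tag{4.1}$$

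The Gaussian Poincaré inequality gives $\operatorname{Var}\omega_A\le(\operatorname{rad}A)^2$, whence

$$\mathbb E(\omega_A-w(A))_+\le\tfrac12\operatorname{rad}A,\qquad 
w\Big(\bigcup_jA_j\Big)\le\sup_jw(A_j)+\tfrac12\sum_j\operatorname{rad}A_j. \tag{4.2}$$

**Lemma 4.1.** *Let $B\subset[0,\infty)^n$ be nonempty and bounded, and let $z>1$. Let $\mathcal C=\mathcal C(B,z)$ be the smallest convex set that contains $B$ and contains $\sigma(\lambda y-(1-\lambda)y'/z)$ whenever $y,y'\in\mathcal C$ and $0\le\lambda\le1$. Then $0\in\mathcal C$, $\operatorname{rad}\mathcal C\le\operatorname{rad}B$, and*

$$w(\mathcal C)\le w(B)+\frac z{z-1}\operatorname{rad}B.$$

**Proof.** Write $T_\lambda(y,y')=\sigma(\lambda y-(1-\lambda)y')$. For nonnegative arguments, $T_0=0$ and $0\le T_\lambda(y,y')\le y$. This proves the first two assertions.

Put $D=\mathcal C/z$ and $c=\max\{w(B),w(D)\}$. For fixed $0<\rho<1$ define increasing sets by $E_0=B$ and $E_{j+1}=\operatorname{conv}(B\cup T_\rho(E_j,D))$, and let

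$$\phi_j(t)=\mathbb E\max\{\omega_B,\ c,\ t\omega_{E_j}+(1-t)c\},\qquad0\le t\le1.$$

Since $\sigma$ is positively homogeneous and fixes the points of $B\cup\{0\}$, (4.1) yields

$$\begin{aligned}\phi_{j+1}(t)&\le\mathbb E\max\{\omega_B,\ c,\ t\rho\,\omega_{E_j}+t(1-\rho)\omega_{-D}+(1-t)c\}\\
&\le\phi_j(t\rho)+t(1-\rho)\,\mathbb E(\omega_D-c)_+.\end{aligned}$$

As $\phi_0=\mathbb E\max\{\omega_B,c\}$, iteration and (4.2) give

$$w(E_j)\le c+\mathbb E(\omega_B-c)_++\mathbb E(\omega_D-c)_+\le c+\operatorname{rad}B.$$

The same bound holds for $E^\rho=\bigcup_jE_j$, the smallest convex superset of $B$ stable under $T_\rho(\cdot,D)$.

For $y'\ge0$ we have $T_\lambda(T_\mu(y,y'),y')=T_{\lambda\mu}(y,y')$. Hence the sets $E^\rho$ increase along $\rho=2^{-2^{-m}}$, and the closure $E$ of their union is stable under every $T_\lambda(\cdot,D)$. Thus $E\cap\mathcal C$ has the defining properties of $\mathcal C$, so that $\mathcal C\subset E$. We obtain $w(\mathcal C)\le\max\{w(B),w(\mathcal C)/z\}+\operatorname{rad}B$, which implies the claim. ■

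A *normalized network* on $\mathbb R^m$ is a map $N(h_0)=\langle v,h_L\rangle$, where $L\ge0$, $h_k=\sigma(W_kh_{k-1})$, $|v|\le1$ and $\|W_k\|_{\rm Fr}\le1$. It is positively homogeneous and $1$-Lipschitz. The class $\mathcal R$ consists of the functions $MN(\tilde x)$.

A *feature* is a map $h:\{1,\ldots,n\}\to\mathbb R^m$, with $m$ arbitrary. We put $\|h\|^2=\sum_i|h(i)|^2$ and regard its coordinates $h^{(l)}$, as well as $N(h)$, as vectors in $\mathbb R^n$. For a set $H$ of features let

$$\operatorname{Lin}H=\{\langle v,h\rangle:h\in H,\ |v|\le1\},\qquad
\operatorname{Net}H=\{N(h):h\in H,\ N\text{ normalized}\}.$$

The next proof groups layers according to the decay of their outputs, an idea of Sellke [15].

**Lemma 4.2.** *For an absolute constant $C$,*

$$w(\operatorname{Net}H)\le C\Big(w(\operatorname{Lin}H)+\sup_{h\in H}\|h\|\Big).$$

**Proof.** By scaling, assume that the bracket equals $1$. Define

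$$z_j=1+e^{-j/8},\quad B_0=\sigma(\operatorname{Lin}H),\quad\mathcal C_j=\mathcal C(B_j,z_j),\quad B_{j+1}=\{y\in\mathcal C_j:|y|\le e^{-(j+1)/4}\}.$$

Then $w(B_0)\le1$. Lemma 4.1 gives $\operatorname{rad}\mathcal C_j\le e^{-j/4}$ and $w(B_{j+1})\le w(\mathcal C_j)\le w(B_j)+2e^{-j/8}$. By (4.2), the width of $\mathcal C_*=\bigcup_j\mathcal C_j$ is bounded by an absolute constant.

Say that a feature $h$ has *cost $c$ in $A$* if $h^{(l)}\in c_lA$ for some $c_l\ge0$ with $\sum c_l^2\le c^2$. Consider a normalized network with input in $H$. Its first layer $h_1$ has cost $1$ in $B_0$.

For $k\ge2$ split $W_k=W_k^+-W_k^-$ into entrywise positive and negative parts, and put $\epsilon_k=\|W_k^-\|_{\rm Fr}^2\le1$. Since $0\le h_k\le W_k^+h_{k-1}$,

$$\|h_k\|\le e^{-t_k/2},\qquad t_k=\epsilon_2+\cdots+\epsilon_k,\quad t_1=0.$$

If $y,y'\in\mathcal C_j$ and $a,b\ge0$, then $\sigma(ay-by')\in(a+z_jb)\mathcal C_j$. By convexity, layer $k$ therefore replaces the vector $(c_l)$ of costs in $\mathcal C_j$ by its image under $W_k^++z_jW_k^-$. The cost is multiplied by at most

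$$\|W_k^++z_jW_k^-\|_{\rm Fr}\le\exp((z_j^2-1)\epsilon_k/2).$$

We use $\mathcal C_j$ for the layers with $j\le t_{k-1}<j+1$. Their $\epsilon_k$ sum to at most $2$, so together they multiply the cost by at most $\exp(3e^{-j/8})$. When $t_k$ first reaches $j+1$, replace $c_l$ by $c_l+e^{(j+1)/4}|h_k^{(l)}|$. This increases the cost by at most $e^{-(j+1)/4}$ and turns it into a cost in $B_{j+1}\subset\mathcal C_{j+1}$.

The product of these factors and the sum of these increments converge. Hence the cost never exceeds an absolute constant $c_*$, and $\operatorname{Net}H\subset\operatorname{Lin}H\cup c_*(\mathcal C_*-\mathcal C_*)$. ■

Networks are linear along rays. The following lemma, the key to equicontinuity, shows that this is stable under perturbation, uniformly in the depth.

**Lemma 4.3.** *Let $0<\varepsilon<1$ and $0<\eta\le\varepsilon^2/2$. Let $s,F\in\mathbb R^n$ satisfy $0\le s\le F$, and let $D$ be a set of features with $|d(i)|\le\eta F_i$ for all $i$. Put*

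$$\Delta=\{N(su+d)-N(u)s:\ d\in D,\ |u|\le1,\ N\text{ normalized}\},$$

*where $su$ is the feature $i\mapsto s_iu$. Then*

$$w(\Delta)\le C\varepsilon|F|+C_\varepsilon\big(w(\operatorname{Lin}D)+\eta|F|\big),$$

*where $C$ is absolute and $C_\varepsilon$ depends only on $\varepsilon$.*

**Proof.** Split the indices according to whether $s_i<\varepsilon F_i$. Restricting to either part does not increase widths. By Lemma 4.2, the indices with $s_i<\varepsilon F_i$ contribute at most $C(\varepsilon|F|+w(\operatorname{Lin}D))$. We may therefore assume that $|d(i)|\le\zeta s_i$ for all $i$, where $\zeta=\eta/\varepsilon\le\varepsilon/2$.

For $b\in\mathbb R$ let $\varphi_b(y)=\sigma(bs+y)-\sigma(b)s$. Let $A$ be the smallest symmetric convex set that contains $\operatorname{Lin}D$ and is stable under all maps $\varphi_b/4$. Its elements satisfy $|y_i|\le\zeta s_i$, so on $A$ every $\varphi_b$ coincides with one having $|b|\le\zeta$. By (4.1), the set $A'=\bigcup_b\varphi_b(A)$ has width at most $w(A)+2\zeta|F|$.

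By minimality, $A$ is the convex hull of $\operatorname{Lin}D$, $A'/4$ and $-A'/4$, all of which contain $0$. Thus $w(A)\le w(\operatorname{Lin}D)+w(A')/2$, and

$$w(A)\le2w(\operatorname{Lin}D)+2\zeta|F|. \tag{4.3}$$

Fix $N,u,d$. Let $h_k$ and $u_k$ be the layers of $N$ for the inputs $su+d$ and $u$, and put $d_k=h_k-su_k$. Then $|d_k(i)|\le\zeta s_i$. Let $k_*$ be the first $k\ge0$ with $|u_k|\le\varepsilon$, or $L$ if there is none.

For $1\le k\le k_*$, call a row $a$ of $W_k$ *regular* if $\langle a,u_{k-1}\rangle\ge|a||u_{k-1}|/2$. Let $c_k\le1$ be the sum of $|a|^2$ over the other rows. Then $|u_k|^2\le(1-3c_k/4)|u_{k-1}|^2$. Since $|u_k|>\varepsilon$ for $k<k_*$,

$$\sum_{k\le k_*}c_k\le1+\tfrac83\log(1/\varepsilon). \tag{4.4}$$

For a regular row, $\langle a,h_{k-1}(i)\rangle\ge|a|s_i(\varepsilon/2-\zeta)\ge0$. The corresponding coordinate of $d_k$ is therefore $\langle a,d_{k-1}\rangle$. For any other row it is $\varphi_b(\langle a,d_{k-1}\rangle)$ with $b=\langle a,u_{k-1}\rangle$.

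Suppose that $\operatorname{Lin}\{d_{k-1}\}\subset tA$. Since $\varphi_b(cy)=c\varphi_{b/c}(y)$ for $c>0$, these coordinates lie in $t|a|A$ and $4t|a|A$, respectively. The Cauchy–Schwarz inequality gives $\operatorname{Lin}\{d_k\}\subset t\sqrt{1+15c_k}\,A$. By (4.4),

$$\operatorname{Lin}\{d_{k_*}\}\subset M_\varepsilon A$$

with $M_\varepsilon$ depending only on $\varepsilon$.

If $|u_{k_*}|>\varepsilon$, then $k_*=L$ and $N(su+d)-N(u)s\in M_\varepsilon A$. Otherwise $|N(u)|\le\varepsilon$ and $N(su+d)\in\operatorname{Net}H_*$, where $H_*$ collects all features $h_{k_*}$ arising in this case. They satisfy

$$\|h_{k_*}\|\le2\varepsilon|F|,\qquad\operatorname{Lin}H_*\subset[-\varepsilon,\varepsilon]s+M_\varepsilon A.$$

Lemma 4.2 and (4.3) complete the proof. ■

Now fix a law $P$ on $\mathbb R^p$ and i.i.d. variables $Y_i$ with this law, independent of $g$. For a class $\mathcal A$ of continuous functions with an envelope in $L^2(P)$ define

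$$\tau(\mathcal A)=\limsup_n\frac1{\sqrt n}\,\mathbb E\sup_{f\in\mathcal A}\sum_{i=1}^ng_if(Y_i),\qquad
\kappa(\mathcal A)=\inf\max_j\tau(\mathcal A_j),$$

where the infimum runs over finite covers of $\mathcal A$ by subclasses. The suprema are measurable because $C(\mathbb R^p)$ is separable and metrizable. The quantity $\kappa$ is modeled on Kuratowski's measure of noncompactness, and the convex hull argument below follows Darbo [3].

Write $\operatorname{aco}$ for the symmetric convex hull. Given a weight $F_*\ge1$ in $L^2(P)$, let $\|f\|_*=\sup|f|/F_*$ and

$$\mathcal A^\delta=\{f-f':f,f'\in\mathcal A,\ \|f-f'\|_*\le\delta\}.$$

**Lemma 4.4.** *a) Bounded subsets of finite-dimensional spaces have $\kappa=0$. Furthermore,*

$$\begin{gathered}\kappa(\mathcal A\cup\mathcal B)\le\max\{\kappa(\mathcal A),\kappa(\mathcal B)\},\qquad\kappa(\mathcal A+\mathcal B)\le\kappa(\mathcal A)+\kappa(\mathcal B),\\
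\kappa(\phi\circ\mathcal A)\le\operatorname{Lip}(\phi)\kappa(\mathcal A),\qquad\kappa(\operatorname{aco}\mathcal A)\le\kappa(\mathcal A).\end{gathered}$$

*b) If $\kappa(\mathcal A)=0$, then $\tau(\mathcal A^\delta)\to0$ as $\delta\to0$. If $\mathcal A$ is also totally bounded for $\|\cdot\|_*$, it is $P$-Donsker.*

**Proof.** For a class with envelope $E$, the Efron–Stein inequality bounds the variance of the normalized supremum by $2PE^2$. Hence, for $m$ classes with this envelope,

$$\tau\Big(\bigcup_{j\le m}\mathcal A_j\Big)\le\max_j\tau(\mathcal A_j)+m\|E\|_{L^2(P)}. \tag{4.5}$$

a) Only the last inequality does not follow directly from the definition and (4.1). Assume $\kappa(\mathcal A)<c<\infty$, and cover $\mathcal A\cup-\mathcal A$ by finitely many subclasses $\mathcal A_j$ with $\tau(\mathcal A_j)<c$. By (4.5), $\tau(\operatorname{aco}\mathcal A)<\infty$. As $\lambda$ runs through a finite $\delta$-net of the probability simplex in $l_1$, the sets

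$$\sum_j\lambda_j\operatorname{conv}\mathcal A_j+\delta\operatorname{aco}\mathcal A$$

cover $\operatorname{aco}\mathcal A$. Each has $\tau\le c+\delta\tau(\operatorname{aco}\mathcal A)$. Let $\delta\to0$.

b) Cover $\mathcal A$ by $m$ classes with $\tau\le\varepsilon$. Applying (4.5) to the classes $\mathcal A^\delta\cap(\mathcal A_i-\mathcal A_j)$ gives $\tau(\mathcal A^\delta)\le2\varepsilon+m^2\delta\|F_*\|_{L^2(P)}$. This proves the first claim. Symmetrization turns it into asymptotic equicontinuity, and [16, Theorems 1.5.4 and 1.5.7] give the second. ■

**Lemma 4.5.** *Assume C.1 and put $F(x)=|\tilde x|^\gamma$. There is $K<\infty$ such that, for all finite families of points $x_i$ and real numbers $a_i$,*

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_ig_ia_if(x_i)\Big|\le K\Big(\sum_ia_i^2F(x_i)^2\Big)^{1/2}. \tag{4.6}$$

*Moreover, $\mathcal F$ is $P$-Donsker whenever $PF^2<\infty$.*

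**Proof.** *Case a).* Assume $M=1$. Lemma 4.2, applied to the single feature $i\mapsto|a_i|\tilde x_i$, gives (4.6), since $w(\operatorname{Lin}\{h\})\le\|h\|$ for every feature $h$.

Take $F_*=F$. Homogeneity and the Arzelà–Ascoli theorem on the unit sphere show that $\mathcal R$ is totally bounded. It remains to prove $\kappa(\mathcal R)=0$. Let $\mathcal R_\ell$ be the subclass of depth at most $\ell$. By the Cauchy–Schwarz inequality, $\mathcal R_{\ell+1}\subset\mathcal R_0\cup\operatorname{aco}\sigma(\mathcal R_\ell)$. Thus $\kappa(\mathcal R_\ell)=0$ for every $\ell$.

Fix $0<\varepsilon<1$. Choose $\eta>0$ with $3\eta\le\varepsilon^2/2$ and $C_\varepsilon\eta\le\varepsilon$, and then $\ell$ with $(1-\eta^2)^{(\ell-1)/2}\le\eta$. We claim that every normalized network of depth greater than $\ell$ has a layer $k\le\ell$ at which

$$h_k(x)=s(x)u+e(x),\qquad s\in\mathcal R_\ell,\quad0\le s\le F,\quad|u|\le1,\quad|e|\le2\eta F. \tag{4.7}$$

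If $\|W_k^+\|_{\rm op}^2\le1-\eta^2$ for all $2\le k\le\ell$, then $|h_\ell|\le\eta F$ and we take $s=0$, $u=0$.

Otherwise some such $W_k^+$ has largest singular value $\lambda$ with $\lambda^2>1-\eta^2$. Its corresponding unit singular vectors $u,v$ can be chosen nonnegative. We have

$$\|W_k^-\|_{\rm Fr}^2+\|W_k^+-\lambda uv^T\|_{\rm Fr}^2\le1-\lambda^2<\eta^2,$$

so $\|W_k-\lambda uv^T\|_{\rm op}\le2\eta$. With $s=\lambda\langle v,h_{k-1}\rangle\ge0$ we have $\sigma(su)=su$, and (4.7) follows.

Both $s$ and all functions in $\operatorname{Lin}\{e\}$ belong to $\mathcal G=\mathcal R_\ell-\mathcal R_\ell$. By Lemma 4.4 there is $\delta\le\eta$ with $\tau(\mathcal G^\delta)\le\eta$. Partition $\mathcal G$ into finitely many cells of diameter at most $\delta$. For each deep network fix a decomposition (4.7). Define its *type* as the cell of $s$ together with the set of cells that meet $\operatorname{Lin}\{e\}$. There are finitely many types.

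Fix a type and a representative $(s_0,e_0)$. For every network of this type, $h_k=s_0u+d$ with $d=(s-s_0)u+e$. Therefore

$$|d|\le3\eta F,\qquad\operatorname{Lin}\{d\}\subset\operatorname{conv}\mathcal G^\delta+\mathcal G^\delta+\operatorname{Lin}\{e_0\}.$$

The class on the right depends only on the type and has $\tau\le2\eta+2\eta\|F\|_{L^2(P)}$. Apply Lemma 4.3, with $3\eta$ in place of $\eta$, to the layers after $k$ on the sample $Y_1,\ldots,Y_n$, and take expectations. The networks of this type then lie in $[-1,1]s_0+\Delta$ for a class $\Delta$ with $\tau(\Delta)\le C'\varepsilon\|F\|_{L^2(P)}$, where $C'$ is absolute. Lemma 4.4 a) gives $\kappa(\mathcal R)\le C'\varepsilon\|F\|_{L^2(P)}$, and $\varepsilon$ was arbitrary.

*Case b).* The covering numbers of $\mathcal U_1$ in $L^2(\mu)$ at radius $\varepsilon\|F\|_{L^2(\mu)}$ are polynomial in $1/\varepsilon$, uniformly over finitely supported $\mu$. For $\gamma>0$ this follows from

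$$|\psi(\langle\alpha,\tilde x\rangle)-\psi(\langle\alpha',\tilde x\rangle)|\le C|\alpha-\alpha'|^\gamma F(x).$$

For monotone $\psi$ and $\gamma=0$ it holds because $\mathcal U_1$ is a bounded VC-subgraph class [16, Section 2.6].

Normalize $\sum a_i^2F(x_i)^2=1$ and identify $f$ with $(a_if(x_i))_i$. Dudley's bound gives $w(\mathcal U_1)\le C$, where constants now depend on the class. Put $\rho=\Lambda\operatorname{Lip}(\psi)$. We have

$$\mathcal U_{k+1}\subset\psi([-M,M]+\Lambda\operatorname{aco}\mathcal U_k),\qquad
\mathcal U\subset\mathcal U_1\cup\psi([-M,M]+\Lambda\operatorname{aco}\mathcal U). \tag{4.8}$$

By (4.1) and (4.2), $w(\mathcal U_{k+1})\le\rho w(\mathcal U_k)+C$ and $w(\mathcal U)\le\rho w(\mathcal U)+C$. All these widths are finite because $\psi$ is bounded. Either alternative in C.1 b) thus bounds $w(\mathcal U)$ independently of the sample, and (4.6) follows.

Choose $F_*\ge F$ in $L^2(P)$ with $F_*(x)\to\infty$ as $|x|\to\infty$. The classes $\mathcal U$ and $\mathcal S$ are uniformly bounded and uniformly Lipschitz, hence totally bounded for $\|\cdot\|_*$. Dudley's bound on cells of small diameter gives $\kappa(\mathcal U_1)=0$. By (4.8), $\kappa(\mathcal U_k)=0$ for every $k$ and $\kappa(\mathcal U)\le\rho\kappa(\mathcal U)$. The width bound above shows that $\kappa(\mathcal U)<\infty$. In either alternative, $\kappa(\mathcal U)=\kappa(\mathcal S)=0$, and Lemma 4.4 b) applies. ■

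In the next two lemmas, $\{\xi_t\}$ is a strictly stationary sequence in a Euclidean space, with marginal $P$ and mixing coefficients $\beta(k)$. The class $\mathcal F$ is any equicontinuous class satisfying (4.6) for some continuous $F\ge1$. Equicontinuity ensures that the sums below are separably valued Borel random elements.

Let $Q_F$ be the upper quantile function of $F(\xi_1)$ and $V(u)=\int_0^uQ_F^2$. We assume

$$\sum_{k\ge0}V(\beta(k))<\infty. \tag{4.9}$$

For $Z$ with law $P$ and any event $A$,

$$\mathbb EF(Z)^21_A\le V(\mathbb P(A)),\qquad uQ_F(u)^2\le V(u),\qquad uV(1)\le V(u). \tag{4.10}$$

In particular $\beta$ is summable, so $\beta(k)=O(1/k)$.

We use Goldstein's maximal coupling ([7], see [14, Chapter 5]): there is a copy $(\xi_i^*)_{i\ge1}$ of $(\xi_i)_{i\ge1}$, independent of $(\xi_i)_{i\le0}$, with $\mathbb P(\xi_i^*\ne\xi_i)\le\beta(i)$ for all $i$. Its use on dyadic scales follows Rio [13]. In place of chaining, we decouple the errors made on different scales.

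**Lemma 4.6.** *There are finite numbers $\delta_r\to0$ with the following property. For all $n\ge1$ and $r\ge0$, one can construct a sequence $(\xi_t^r)$ consisting of independent blocks distributed as $(\xi_1,\ldots,\xi_{2^r})$ such that*

$$\mathbb E\max_{k\le n}\sup_{f\in\mathcal F}\Big|\sum_{t\le k}(f(\xi_t)-f(\xi_t^r))\Big|\le\delta_r\sqrt n.$$

**Proof.** It suffices to consider $n=2^N$ with $N>r$. For a finitely supported signed measure $\mu$ on pairs $(t,x)$, put

$$\|\mu\|=\max_k\sup_f\Big|\int1_{\{t\le k\}}f(x)\,d\mu\Big|,\qquad[\mu]=\int F(x)\,d|\mu|.$$

Independent random measures of this kind satisfy

$$\mathbb E\Big\|\sum_i(\mu_i-\mathbb E\mu_i)\Big\|\le CK\Big(\sum_i\mathbb E[\mu_i]^2\Big)^{1/2}. \tag{4.11}$$

To see this, symmetrize and condition on the $\mu_i$. Each $\mu_i$ is the mean of a random atom $\pm[\mu_i]\delta_{(t,x)}/F(x)$, so Jensen's inequality reduces the claim to atoms. Order these by time and apply Lévy's inequality and (4.6).

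*Step 1: Coupling.* Start with $\xi^N=\xi$. To obtain $\xi^{j-1}$ from $\xi^j$, treat each dyadic interval of length $2^j$ separately. Keep its left half, and replace its right half by the maximally coupled copy that is independent of the left half, using fresh randomness. By induction, the arrays $(\xi_t^\ell:t\in I,\ \ell\le j)$ are i.i.d. over the dyadic intervals $I$ of length $2^j$, and the blocks of $\xi^j$ on them have the original law.

Fix $\theta\in(0,1)$. For $|I|=2^j$ with $j>r$, let $t$ be position number $\lceil\theta2^{j-1}\rceil$ in the right half of $I$. Set

$$D_I=2^j\big(\delta_{(t,\xi_t^j)}-\delta_{(t,\xi_t^{j-1})}\big),\qquad A_I=\{\xi_t^j\ne\xi_t^{j-1}\},$$

and let $D_I=0$ for $j\le r$. Telescoping gives

$$\sum_t\big(\delta_{(t,\xi_t)}-\delta_{(t,\xi_t^r)}\big)=\frac12\int_0^1\sum_ID_I\,d\theta. \tag{4.12}$$

Put

$$\pi_j=\beta(\lceil\theta2^{j-1}\rceil),\quad b_j=2^jV(\pi_j),\quad b=\sum_{j>r}b_j,\quad\Pi=1+\sum_{j\ge1}j\sqrt{\pi_j}.$$

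Then $\mathbb ED_I=0$, $\mathbb P(A_I)\le\pi_j$ and $\mathbb E[D_I]^2\le4\cdot2^jb_j$. Finally let $H_I=\sum_{J\subseteq I}D_J$ and $U_I=H_I-D_I$.

*Step 2: The mass on the events $A_I$.* We show that

$$\sum_{|I|>2^r}\mathbb E\big([H_I]^21_{A_I}\big)\le Cn\Pi^2b. \tag{4.13}$$

Fix $|I|=2^j$ with $\pi_j>0$, and $r<\ell\le j$. The contribution of intervals of length $2^\ell$ to $[H_I]$ is bounded by two terms of the form $2^\ell Y$. Here $Y=\sum_JF(Z_J)1_{A_J}$ has $m=2^{j-\ell}$ independent summands, and each $Z_J$ has law $P$.

Let $q=Q_F(\pi_j)$. Write $Y=\mathbb EY+Y'+Y''$, where $Y'$ and $Y''$ are the centered sums of the parts with $F\le q$ and $F>q$. By (4.10),

$$\mathbb EY\le m\sqrt{\pi_\ell V(1)},\qquad\mathbb EY''^2\le mV(\pi_j),\qquad\mathbb EY'^4\le3m^2V(\pi_\ell)^2+mq^2V(\pi_\ell).$$

Using $\|Y'1_{A_I}\|_2\le\pi_j^{1/4}\|Y'\|_4$ and (4.10) again, we obtain

$$2^{\ell-j/2}\|Y1_{A_I}\|_2\le\sqrt{\pi_\ell b_j}+2\pi_j^{1/4}\sqrt{b_\ell}+2^{(\ell-j)/2}\big(\sqrt{b_j}+(b_\ell b_j)^{1/4}\big).$$

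Sum over $r<\ell\le j$ and take the $l_2$-norm in $j$. The first term gives at most $\Pi\sqrt b$. The second gives at most $2\sqrt{\Pi b}$, since $\sum_{r<\ell\le j}\sqrt{b_\ell}\le\sqrt{jb}$. The third gives at most $C\sqrt b$ by Young's convolution inequality. This proves (4.13).

*Step 3: Decoupling the scales.* Let primes now denote an independent copy of the whole construction. Put $R_I=U_I1_{A_I^c}1_{A_I'}$. Then

$$H_I+U_I'1_{A_I'}-R_I\ \overset d=\ U_I+H_I'1_{A_I'}-R_I. \tag{4.14}$$

Indeed, $H_I=U_I$ off $A_I$, so the two sides agree off $A_I\cup A_I'$. On that symmetric event, exchanging the two copies turns one side into the other.

In the following sums $I$ runs over the intervals of length $2^j$. Let $S_j=\sum_IH_I$, so that $S_{j-1}=\sum_IU_I$ and $S_r=0$. Since $\mathbb ED_I=0$, the measures $H_I1_{A_I}$ and $U_I1_{A_I}$ have a common mean $m_I$. Let $J_j=\sum_I(H_I'1_{A_I'}-m_I)$. For any integrable $Z$ independent of both copies, Jensen's inequality and (4.14) give

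$$\begin{aligned}\mathbb E\|Z+S_j\|&\le\mathbb E\Big\|Z+S_j+\sum_I(U_I'1_{A_I'}-m_I)\Big\|\\
&\le\mathbb E\|Z+J_j+S_{j-1}\|+2\,\mathbb E\Big\|\sum_I(R_I-\mathbb ER_I)\Big\|.\end{aligned} \tag{4.15}$$

With independent random signs $\epsilon_I$, symmetrization and contraction bound the last expectation by

$$2\,\mathbb E\Big\|\sum_I\epsilon_I1_{A_I'}U_I\Big\|\le CK\sum_{r<\ell<j}\sqrt{n\pi_jb_\ell}\le CK\sqrt{nj\pi_jb}.$$

For the first of these inequalities, condition on the signs and the primed copy, and apply (4.11) to each scale $\ell$ separately.

Iterate (4.15) from $j=N$ down to $r+1$, with a fresh copy at each step. The resulting $J_j$ are independent, and each is a sum of independent centered terms. Hence (4.11) and (4.13) apply to $\sum_jJ_j$, and

$$\mathbb E\|S_N\|\le CK\Pi\sqrt{nb}.$$

*Step 4: Integration.* Since $\beta(k)=O(1/k)$, we have $\Pi=O(\log^2(2/\theta))$. By monotonicity,

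$$b\le\frac4\theta\int_{\theta2^{r-1}}^\infty V(\beta(\lceil y\rceil))\,dy.$$

By (4.9) and dominated convergence, $\int_0^1\Pi\sqrt b\,d\theta$ is finite and tends to $0$ as $r\to\infty$. Together with (4.12), this proves the lemma. ■

**Lemma 4.7.** *If in addition $\mathcal F$ is $P$-Donsker, the conclusions of Theorem 2.1 hold with $\xi_t$ in place of $\mathbb X_t$.*

**Proof.** Taking one point in (4.6) gives $|f|\le CKF$. The coupling and (4.10) then yield

$$|\operatorname{Cov}(f(\xi_0),f'(\xi_k))|=|\mathbb Ef(\xi_0)(f'(\xi_k)-f'(\xi_k^*))|\le CK^2V(\beta(k)).$$

Thus $\Gamma$ converges absolutely. By dominated convergence, $\Gamma(f-f',f-f')\to0$ uniformly as $\|f-f'\|_{L^2(P)}\to0$.

Let $G_n^r$ be the process built from $\xi^r$. Sorting times modulo $2^r$ writes it as a sum of $2^r$ sequential i.i.d. processes, each asymptotically tight by [16, Theorem 2.12.1]. The central limit theorem for the blocks shows that $G_n^r$ converges weakly to a tight centered Gaussian process $G^r$. The covariances of $G^r$ tend to $\min(s,s')\Gamma(f,f')$ as $r\to\infty$.

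By Lemma 4.6, the bounded Lipschitz distance between the laws of $G_n$ and $G_n^r$ is at most $\delta_r$. The laws of the $G^r$ therefore form a Cauchy sequence on a common separable Banach space. They converge to the law of a tight process $G$, and $G_n\xrightarrow{w}G$. The limit is Gaussian with the stated covariance. A tight Gaussian process has uniformly continuous paths for its intrinsic semimetric [16, Example 1.5.10], which gives the continuity claim. Finally, (2.1) follows from Lemma 4.6 with $r=0$ and (4.11). ■

**Proof of Theorem 2.1.** Take $\xi_t=\mathbb X_t$ and $F(x)=|\tilde x|^\gamma$. The mixing coefficient of $\xi$ at lag $k\ge p$ is at most $\beta(k-p+1)$. Since $F(x)^2\le\sum_{i\le p}(1+|x_i|)^{2\gamma}$, we have $V(u)\le p\int_0^uQ^2$. Thus C.2 implies (4.9) and $PF^2<\infty$. The class $\mathcal F$ is uniformly Lipschitz, so Lemmas 4.5 and 4.7 give the result. ■

**Proof of Theorem 3.1.** Lemma 4.7, applied to $\xi_t=(X_t,\mathbb X_{t-1})$ and a single function, gives the invariance principle both for $X_t$ and for $X_t-f_0(\mathbb X_{t-1})$. Together with (2.1), it yields

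$$\max_{k\le k^*}\Big|\sum_{t\le k}\hat e_t-k(\mathbb EX_1-P\hat f_n)\Big|=O_P(\sqrt n).$$

Under $H_0$ the linear term cancels in $T_n$, so $T_n=O_P(1)$. If $\hat f_n$ is consistent, Theorem 2.1 gives $\sup_s|G_n(s,\hat f_n)-G_n(s,f_0)|\xrightarrow{P}0$. We may then replace $\hat f_n$ by $f_0$, and the continuous mapping theorem proves a). Under A.1, taking $k=k^*$ gives

$$T_n\ge\frac{k^*}{\sqrt n}\,|\mathbb EX_1-P\hat f_n-\bar e_n|-O_P(1)\xrightarrow{P}\infty.$$

■
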